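# Extracting Convex Association Rules of Maximum Gain in Almost Linear Time, for a Fixed Rational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An association rule on two numeric attributes may be described by a region in a grid of $n$ pixels. Sprague showed that a rectilinearly convex region of maximum gain can be found in $O(n)$ time if it is anchored to an edge of the grid. We remove the anchor, and also the dependence on $n$. If the gains are integers whose absolute values sum to $W$, an optimal convex region can be computed deterministically from the list of nonzero pixels in time $W\,2^{O(\sqrt{\log W})}$. For a database of $M$ records and a fixed rational confidence threshold, this is $M^{1+o(1)}$ at every grid resolution. We also find a maximum weight rectilinear convex hull of $m$ points with bounded integer weights in time $m^{1+o(1)}$. The best previous bound, which allows real weights, is $O(m^2\log^2 m)$.

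## 1 Introduction

An association rule $C_1\Rightarrow C_2$ asserts that records satisfying $C_1$ tend to satisfy $C_2$. Suppose that $C_1$ concerns two numeric attributes. Following Fukuda et al. [3], we cut their ranges into buckets, which gives a grid of $n$ pixels, and regard $C_1$ as a *region*, that is, a set of pixels. Let $u(R)$ count the records in region $R$, and let $v(R)$ count those among them which satisfy $C_2$. For a threshold $0<\theta\le1$, the *gain* of $R$ is $v(R)-\theta u(R)$. We use only the fact that gain is additive over pixels.

A region is *convex* if it is connected through pixel edges and meets each row and each column in an interval. We allow the empty region. A convex region is *anchored* if each of its nonempty columns reaches the bottom of the grid.

Yoda et al. [10] maximize gain over convex regions in $O(n^{1.5})$ time. Sprague [8] obtains $O(n)$ for anchored regions. Both methods visit every pixel. If $M$ records are to be examined without loss of precision, then $n$ may be $M^2$, so any such method takes at least quadratic time.

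The problem has also been studied for $m$ weighted points with distinct $x$ coordinates and distinct $y$ coordinates. The *rectilinear convex hull* of a subset $S$ is what remains of the plane after all open axis-parallel quadrants missing $S$ are deleted. One seeks $S$ whose hull contains points of maximum total weight. González-Aguilar et al. [5] gave an $O(m^3)$ algorithm, and Fernández Goycoolea et al. [2] recently reached $O(m^2\log^2m)$. We know of no subquadratic bound, even for weights $\pm1$.

We obtain three results, all deterministic and on a word RAM.

1. Suppose the gains are integers and the nonzero ones are listed. Let $W\ge2$ be the sum of their absolute values. A convex region of maximum gain can be found in time $W\,2^{O(\sqrt{\log W})}$.
2. If $\theta$ is rational with denominator $\beta$, a convex region of maximum gain for $M$ records can be found in time $(\beta M)^{1+o(1)}$, whatever the grid. For fixed $\theta$ the exponent is best possible, since the records must be read.
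3. For points with nonzero integer weights of total absolute value $W$, a maximum weight rectilinear convex hull can be found in time $W\,2^{O(\sqrt{\log W})}$.

The restriction on the weights matters. The earlier algorithms accept real weights, and we do not improve them in that generality.

The main obstacle is that the northwest and southeast borders of a convex region must not cross. A table recording the positions of both borders is neither Monge nor inverse Monge, so known bounds on the compressed size of Monge matrices do not apply to it. We prove that such a table nevertheless has almost linear size, and give a recursion which manipulates it in compressed form.

Several of our tools are known. Monge matrices of lattice distances go back to Apostolico et al. [1]. Their compressed storage and multiplication, and the contraction of empty rows, are due to Tiskin [9], Russo [7], and Gawrychowski, Gorbachev and Kociumaka [4]. The tree in Proposition 2.1 follows Overmars and van Leeuwen [6]. Halving the columns and passing to ranks is also the starting point of [2].

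Section 2 treats compressed matrices, and Section 3 proves the size bound. Section 4 gives the recursion. Results (1), (2) and (3) are derived in Section 5.

## 2 Operations on Compressed Matrices

In this section we collect the matrix operations that we need. Entries are $\infty$ or integers bounded by a polynomial in $W$, and $\tilde O$ hides powers of $\log W$.

Write $(F\otimes K)(i,z)=\min_j\,(F(i,j)+K(j,z))$. A matrix is *Monge* if
$$F(i,j)+F(i',j')\le F(i,j')+F(i',j)\qquad(i<i',\ j<j'),$$
and *inverse Monge* if the reverse inequalities hold. A product of Monge matrices is Monge [4, Fact 2.4]. For finite entries, let $\Delta(i,i';j,j')$ be the left side minus the right side. The *density* at $(i,j)$ is $\Delta(i,i+1;j,j+1)$. Every $\Delta$ is the sum of a rectangle of densities.

A finite matrix is stored as its first row, its first column and its nonzero densities. Its *size* is the number of rows and columns plus the sum of the absolute values of the densities. The following take $\tilde O(\text{size})$ time with standard range trees and segment trees:

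- preparing for $\tilde O(1)$ time access to entries;
- transposing, extracting or joining blocks, and repeating or deleting rows;
- adding two matrices, and finding a least entry.

A *kernel* is a Monge matrix with $\tilde O(1)$ time access, in which the finite entries of each column form a nonempty interval whose ends are nondecreasing from column to column.

**Proposition 2.1** *Let $F$ be finite, and let $K$ be a kernel with $Z$ columns. Then $F\otimes K$ has size at most $\mathrm{size}(F)+Z$, and can be computed in $\tilde O(\mathrm{size}(F)+Z)$ time.*

**Proof.** Let $f$ be a row of $F$. Split an interval of positions into a left and a right part. Say that the right part *wins* column $z$ if it has the strictly smaller minimum of $f(j)+K(j,z)$, or if all finite entries of that column lie beyond the left part.

The columns won form a suffix. For suppose that $z$ is won and $z'>z$ is not. Then $z$ is won by a strictly smaller minimum, at some $j'$. By the interval property, $K(j',z')$ is finite, and so is the left minimum for $z'$, attained at some $j$. Thus $f(j)+K(j,z')\le f(j')+K(j',z')$. The Monge inequality gives the same inequality for $z$, a contradiction.

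Each row of $F$ arises from the previous row by adding a constant and making *unit steps*, each of which adds $\pm1$ to a suffix. The number of unit steps is the sum of the absolute densities. Adding 1 to a suffix of $f$ raises $f\otimes K$ by 1 on the columns won by that suffix, and changes nothing else. Subtracting 1 is the inverse operation. So a unit step on $f$ causes at most one unit step on $f\otimes K$, which proves the size bound.

Keep $f$ in a balanced tree, and store at each node the first column won by its right child. One descent then finds the least minimizer for any node and column. A unit step affects only the nodes on one root-to-leaf path, and we repair them from the bottom up by binary search. One more binary search locates the step in $f\otimes K$. □

**Proposition 2.2** *The entrywise minimum of finite matrices $F,G$ can be computed in time $\tilde O(\mathrm{size}(F)+\mathrm{size}(G)+\mathrm{size}(\min(F,G)))$.*

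**Proof.** Sweep the rows, keeping the current row $E$ of $F-G$ in a segment tree. The increments $\alpha,\alpha'$ of $F,G$ from this row to the next are piecewise constant. On one piece the increment of the minimum is $\min(E+\alpha,\alpha')-\min(E,0)$, a monotone function of $E$. Hence a run of equal increments ends with the piece, or where $E$ first leaves a known interval. The tree finds that place, and it is a nonzero density of the result. □

An $X\times Y$ *lattice* has nodes $(x,y)$ with $0\le x\le X$ and $0\le y\le Y$. Its unit edges are directed right and up and have integer costs. Its unit squares are *cells*, each named by its upper right corner. The *weight* of a cell is the cost of its left and top edges minus the cost of the other two. The *mass* of a set of cells is the sum of their absolute weights.

A *frontier* is a staircase from $(0,Y)$ to $(X,0)$, with its nodes numbered in that order. The *entry* is the frontier formed by the left and bottom sides. The *exit* is formed by the top and right sides. Let $D(p,q)$ be the distance from an entry node $p$ to an exit node $q$.

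**Proposition 2.3** *Given the nonzero cell weights and the boundary costs of a lattice of mass $k$, we can make $D$ available as a kernel in $\tilde O(X+Y+k)$ time.*

**Proof.** Exchanging the tails of two crossing paths shows that $D$ is Monge. Its entry $D(p,q)$ is finite exactly when $p\le q$ coordinatewise, so the interval property holds.

After subtracting a potential, which the boundary costs determine at all boundary nodes, we may assume that vertical edges are free and that a horizontal edge costs the total weight below it. Contracting rows of mass zero preserves finite distances, so we may assume $Y\le k$. If $X\le1$, range minimum queries suffice.

Otherwise treat the left and right halves recursively. Then $D$ is the product of their two kernels, each extended by the $0/\infty$ identity matrix on the rest of the frontier. Give each entry edge a length equal to the mass of its row or column, and let $I(p,p')$ be the length of the entry between $p$ and $p'$. This matrix has size $O(X+Y+k)$. Pushing a path out of one row or column changes its cost by at most the mass of that row or column. Hence $|D(p,q)-D(p',q)|\le I(p,p')$ when both distances are finite, and $I\otimes D$ agrees with $D$ wherever $D$ is finite.

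Two applications of Proposition 2.1 compute $I\otimes D$. Each level of the recursion takes $\tilde O(X+k)$ time. □

## 3 The Size of a Ladder Matrix

In this section we show that the tables arising from two noncrossing paths have few nonzero densities.

Let rows and columns be indexed by sets of integers. Begin with an inverse Monge matrix $G$ in which no row index exceeds any column index. A *step* replaces the current matrix $F$ by $K^{\mathsf T}\otimes F\otimes K'$, for Monge matrices $K,K'$, and then sets all entries $(i,j)$ with $i>j$ to $\infty$. Any matrix obtained in finitely many steps is a *ladder matrix*.

**Proposition 3.1** *Let $F$ be a ladder matrix with indices $0,\dots,N$, finite for $i\le j$. Suppose that, within this triangle, the differences between any two adjacent rows take at most two consecutive integer values, and likewise for columns. Then the triangle contains $O(N\log N)$ nonzero densities, each equal to $\pm1$.*

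**Proof.** Let $F$ arise in $T$ steps, using $K_t,K'_t$. A *history* $\pi$ is a sequence of intervals $[p_t,q_t]$, $0\le t\le T$, whose ends are row and column indices at time $t$. Its cost is
$$G(p_0,q_0)+\sum_{t=1}^T\big(K_t(p_{t-1},p_t)+K'_t(q_{t-1},q_t)\big).$$
Thus $F(i,j)$ is the least cost of a history ending with $[i,j]$. Among the cheapest such histories, let $\pi(i,j)$ be the lexicographically least, and call it *canonical*.

Suppose that two canonical histories are rearranged into two histories with the same respective final intervals, the same vector sum, and no greater total cost. Both new histories are cheapest, and neither is lexicographically smaller than the one it replaces. So nothing has changed.

Write $\pi'\subseteq\pi$ for containment at all times. Write $\pi\prec\pi'$ if, at some time, the interval of $\pi$ lies entirely to the left of that of $\pi'$. We establish four facts about canonical histories.

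(a) *If $\pi\le\pi'$ in both coordinates and $\pi\ne\pi'$ at time $t$, then $\pi\ge\pi'$ cannot hold at a later time $t'$. In particular, $\pi\prec\pi'$ excludes $\pi'\prec\pi$.*

Otherwise follow $\pi'$ up to $t$, the coordinatewise maximum from $t$ to $t'$, and $\pi$ afterwards. Form a second history from the remaining coordinates. The Monge inequalities show that the total cost does not rise. But the first history differs from $\pi$ at time $t$.

(b) *If $\pi$ and $\pi'$ intersect at all times, their union and intersection are histories of no greater total cost. If also the final interval of $\pi$ contains that of $\pi'$, then $\pi'\subseteq\pi$.*

The first statement holds because $K_t,K'_t$ are Monge and $G$ is inverse Monge. The second follows from the rearrangement principle above.

For the other two facts let $i<i'\le j<j'$ and $\Delta=\Delta(i,i';j,j')$.

(c) *If $\Delta<0$, then $\pi(i,j)\prec\pi(i',j')$.*

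By (b) these histories are disjoint at some time, and (a) determines their order.

(d) *If $\Delta>0$, then $\pi(i',j)\subseteq\pi(i,j')$.*

Otherwise let $t<T$ be the last time at which containment fails, say at the left ends. Exchange the left ends at all later times. This gives two histories, since the later intervals are nested, and by the Monge inequality for $K_{t+1}$ it does not raise the total cost. They end with $[i,j]$ and $[i',j']$, so $\Delta\le0$. The case of right ends is symmetric.

By hypothesis, the nonzero densities in any row or column of the triangle alternate between $+1$ and $-1$. It therefore suffices to count the positive ones. For a positive density $e=(i,j)$ put $O(e)=\pi(i,j+1)$. Let $\nu(e)$ be the number of canonical histories contained in $O(e)$, so $1\le\nu(e)\le(N+1)^2$.

Let $e_1=(i,j_1)$ be positive, with $j_1<j$. Alternation gives
$$\Delta(i,i+1;j_1,j+1)=1,\qquad \Delta(i,i+1;j_1+1,j)=-1.$$
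By (d), $\pi(i+1,j_1)$ lies in both $O(e)$ and $O(e_1)$. Hence $O(e_1)\subseteq O(e)$ by (b). By (c), $O(e_1)\prec\pi(i+1,j)$.

Similarly let $e_2=(i_2,j)$ be positive, with $i_2>i$. Then
$$\Delta(i,i_2+1;j,j+1)=1,\qquad\Delta(i+1,i_2;j,j+1)=-1.$$
The same reasoning gives $O(e_2)\subseteq O(e)$ and $\pi(i+1,j)\prec O(e_2)$.

A canonical history contained in both $O(e_1)$ and $O(e_2)$ would lie on both sides of $\pi(i+1,j)$, contrary to (a). Consequently
$$\nu(e_1)+\nu(e_2)\le\nu(e).$$

Read each row and column away from the diagonal. We have shown that $\nu$ never decreases along it. Unless $e$ is the first positive density of its row or column, $\nu(e)$ is at least twice the preceding value in one of the two. Each row or column admits only $O(\log N)$ doublings. □

## 4 Minimizing the Cost of Two Noncrossing Paths

In this section we carry a table across a lattice in time almost linear in its perimeter.

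A *board* is a lattice with two cost functions $\kappa_1,\kappa_2$, with values in $\{0,1\}$. For each function, the costs of horizontal edges never decrease upward, and those of vertical edges never decrease rightward. Each increase between opposite edges of a cell is a *mark* in that cell. We require at most one mark in each row and each column of cells. Thus the number $k$ of marks is at most $\min(X,Y)$.

A *pair* consists of nodes $p,q$ with $x_p\le x_q$ and $y_p\ge y_q$. We place token 1 at $p$ and token 2 at $q$. A *move* advances token $i$ along an edge, at cost $\kappa_i$, and must result in a pair. A *walk* is a sequence of moves. Reflecting in the line $y=x$ and exchanging the tokens preserves all our definitions. We call this *transposition*. Two observations are immediate from the inequalities defining a pair.

- (W1) If $(p,q)\le(p',q')$ coordinatewise, a walk joins them. Move token 1 up, token 2 right, token 2 up, and token 1 right.
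- (W2) A walk from $(p,q)$ to $(p',q')$ can be reordered so that token 2 makes all its moves first, if $(p,q')$ is a pair. It can be reordered so that token 1 moves first, if $(p',q)$ is a pair.

A table on the pairs of a frontier is *regular* if it is finite and every move within the frontier raises it by an amount between 0 and the cost of the move. An *input* is a regular ladder matrix $F$ on the entry. For any pair, let $F^*$ be the least value of $F(\text{start})+\text{cost}$ over walks to that pair from the entry. The *output* is $F^*$ on the exit. In storage we extend each table by $F(i,j)=F(i,i)$ for $j<i$, which adds $O(X+Y)$ to its size.

**Proposition 4.1** *Let $Z$ be a rectangle of the board, with distance matrices $D_1,D_2$.*

1. *$F^*=F$ on the entry, and $F^*$ is regular on every frontier.*
2. *On pairs in $Z$, $F^*$ is obtained by walks in $Z$ from its values on the entry of $Z$. If $q$ is on the exit of $Z$, and $p$ is weakly northwest of the upper left corner of $Z$, then*
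$$F^*(p,q)=\min_{q_0}\,(F^*(p,q_0)+D_2(q_0,q)),$$
*where $q_0$ ranges over the entry of $Z$. The transposed formula also holds.*
3. *On every frontier, $F^*$ is a ladder matrix of size $\tilde O(X+Y)$.*

**Proof.** (1) A walk ending on the entry stays on it, so $F^*=F$ there. Clearly a move raises $F^*$ by at most its cost. To see that $F^*$ is monotone, take the coordinatewise minimum of an optimal walk with a smaller target pair. Every move disappears or shifts left or down, so it becomes no dearer. The starting value does not rise, by (W1) and regularity.

(2) Consider a walk ending in $Z$, and let $p_0,q_0$ be the first nodes of the two tokens in $Z$. By transposition, suppose token 1 arrives no later than token 2. If token 2 is then outside $Z$, it is directly below $Z$, so $q_0$ lies on the bottom side. In either case $(p_0,q_0)$ is a pair, and (W2) makes the walk pass through it. For the displayed formula, $(p,q_0)$ is a pair, and (W2) again applies. The converse inequalities follow by concatenating walks.

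(3) Any frontier is reached from the entry by crossing one cell at a time. Let such a cell have upper left, lower right and upper right corners $a,b,z$. Let $K_i$ be the identity on the unchanged nodes, with the additional finite entries $K_i(a,z)=\kappa_i(az)$ and $K_i(b,z)=\kappa_i(bz)$. The finite entries form a monotone chain, so $K_i$ is Monge.

The new table comes from the old by the step with $K_1,K_2$. For pairs containing $z$ once, this follows from (2), the lower left corner being redundant by (1). The pair $(z,z)$ is entered only from $(a,z)$ or $(z,b)$, so the claim holds there too. Proposition 3.1 now bounds the size. □

We next delete the unmarked columns. This cannot be done for all walks at once, and the next two propositions identify walks for which it can.

For entry nodes $p,p'$, let $\delta_i(p,p')$ be the $\kappa_i$ cost along the entry from their coordinatewise minimum to $p'$. It is a sum of two terms of the form $\max(0,\lambda(p')-\lambda(p))$ with $\lambda$ monotone along the entry, so it is Monge. As $p'$ advances along an entry edge, $\delta_i$ rises by between 0 and the cost of that edge.

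**Proposition 4.2** *Let a walk start at an entry pair $(p,q')$ with $p$ on the left side. Let $q$ be an entry node with $y_q\le y_{q'}$. Assume one of the following.*

- *$x_q=0$.*
- *Token 2 ends on the right side, and in each column whose horizontal edges have constant $\kappa_2$ cost, that cost is 1.*

*Then some walk from $(p,q)$ has the same end and costs at most $\delta_2(q,q')$ more.*

**Proof.** Prepend the moves of token 2 from $\min(q,q')$ to $q'$, at cost $\delta_2(q,q')$. If $x_q\le x_{q'}$ we are done. Otherwise replace every abscissa $x$ of token 2 by $\max(x,x_q)$. This gives a walk with the same end. It removes one horizontal edge from each column between $x_{q'}$ and $x_q$, and shifts some vertical edges right.

A shifted edge becomes dearer only if it passes a mark of $\kappa_2$ on vertical edges. Distinct shifted edges pass distinct marks. The column of such a mark has no other mark, so the horizontal edge removed from it had cost 1. This pays for the increase. □

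Let $\Omega_1$ consist of the entry pairs with both nodes on the left side, and $\Omega_2$ of those with the first node on the left side. Define $F_j^*$ like $F^*$, using only walks that start in $\Omega_j$.

**Proposition 4.3** *For $j=1,2$ we can construct in $\tilde O(X+Y)$ time a $k\times Y$ board with $k$ marks, and an input for it. Its output yields, in $\tilde O(X+Y)$ further time, the values of $F_1^*$ on all exit pairs if $j=1$, and those of $F_2^*$ on all exit pairs with $q$ on the right side if $j=2$.*

**Proof.** Contract the unmarked columns, and let $\gamma$ be the resulting map on nodes. In each remaining column where $\kappa_i$ is constant on horizontal edges, reset that constant to 1. There are functions $\varphi_i$, with $\varphi_i(0)=0$, such that the $\kappa_i$ cost of any path is the cost of its image plus $\varphi_i(x_{\rm end})-\varphi_i(x_{\rm start})$.

For an entry pair $(p',q')$ of the new board, put $p_0=(0,y_{p'})$ and
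$$F'(p',q')=\delta'_1(p_0,p')+\min_{(p_0,q_0)\in\Omega_j}\big(F(p_0,q_0)-\varphi_2(x_{q_0})+\delta'_2(\gamma q_0,q')\big),$$
where $\delta'_i$ refers to the new board. This is one step with Monge matrices, so $F'$ is a ladder matrix.

Since $F$ is monotone and $\delta'_2$ charges nothing for descending, the minimum is unchanged if we require $y_{q_0}\le y_{q'}$. That form shows regularity under moves of token 1, and the displayed form shows it for token 2. The minimum is also unchanged if we admit nodes $q_0$ above $p_0$, using the stored extension of $F$. So Proposition 2.1 computes $F'$.

We claim that, for the stated exit pairs,
$$F_j^*(p,q)=F'^*(\gamma p,\gamma q)+\varphi_1(x_p)+\varphi_2(x_q).$$
Applying $\gamma$ to a walk proves "$\ge$".

For the converse, take an optimal walk on the new board, starting at $(p',q')$. Take $p_0$ as above and a minimizer $q_0$ with $y_{q_0}\le y_{q'}$. Prepend the moves from $p_0$ to $p'$, and apply Proposition 4.2. We obtain a walk from $(\gamma p_0,\gamma q_0)$, and its extra cost is covered by the two $\delta'$ terms of $F'$.

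It remains to lift this walk. We have $x_{p_0}=0\le x_p$. We also have $x_{q_0}\le x_q$, because $x_{q_0}=0$ or $x_q=X$. Replace each abscissa by its least preimage, clamped to $[x_{p_0},x_p]$ for token 1 and to $[x_{q_0},x_q]$ for token 2. Pairs remain pairs. Inserting moves across the contracted columns gives a walk from $(p_0,q_0)$ to $(p,q)$ of the required cost. □

Every entry pair lies in $\Omega_2$ or in the transpose of $\Omega_1$. So when $q$ is on the right side, $F^*(p,q)$ is the smaller of two values supplied by Proposition 4.3 and its transpose. The transposed statement covers the case of $p$ on the top side. Every exit pair is of one of these two kinds.

Put $r=2^{\lceil\sqrt{\log_2W}\rceil}$.

**Algorithm to compute the output.**

1. If $X=0$ or $Y=0$, return $F$. If $X=Y=1$, compute the output directly.
2. Form the four contracted boards given by Proposition 4.3 and its transpose.
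3. If $k=0$, their outputs equal their inputs, and we go to Step 6.
4. Cut each $k\times Y$ board into at most $r$ horizontal strips of height at most $\lceil Y/r\rceil$. Cut each $X\times k$ board vertically in the same way.
5. On each of these boards, advance the frontier across the strips in order. Use a recursive call for the pairs with both nodes on the strip, and the formulas of Proposition 4.1(2) for those with one node on it.
6. Combine the four outputs by two entrywise minima.

**Proposition 4.4** *If $X+Y=O(W)$, the algorithm computes the output in time $(X+Y)\,2^{O(\sqrt{\log W})}$.*

**Proof.** The table passed to a strip is a restriction of a regular ladder matrix, so it is an input. Correctness follows from Propositions 4.1 and 4.3.

Every frontier table, including the result of Step 6, has size $\tilde O(X+Y)$ by Proposition 4.1(3). By Section 2, a call therefore spends $\tilde O(r(X+Y))$ time outside its recursive calls.

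In a child, one side is at most $\lceil\max(X,Y)/r\rceil$ and the other is $k\le\min(X,Y)$. So two levels of recursion divide the longer side by $r$, up to rounding, and the depth is $O(\sqrt{\log W})$.

At depth $t$ there are at most $4^tk$ marks in all. The sum $\Sigma_t$ of the side lengths at that depth satisfies
$$\Sigma_{t+1}\le2\Sigma_t+4r\cdot4^tk.$$
Hence $\Sigma_t\le4^t(X+Y+2rk)$, and the bound follows. □

## 5 Maximizing Gain in a Convex Region

In this section we reduce the convex region problem to Section 4. We first treat two opposite corners. A set of cells is *NW-closed* if it contains every cell weakly northwest of one of its cells. *SE-closed* sets are defined similarly.

**Proposition 5.1** *Let the cells of an $X\times Y$ lattice have integer weights $w_1,w_2$. Let $G(a,b)$ be finite and Monge, and let $H(c,d)$ be finite. Here $a,d$ range over $0,\dots,Y$, and $b,c$ range over given subintervals of $0,\dots,X$. Consider minimizing*
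$$G(a,b)+w_1(A)+w_2(B)+H(c,d)$$
*over these indices and over disjoint sets $A,B$, where $A$ is NW-closed within $\{x\le c,\ y>a\}$ and $B$ is SE-closed within $\{x>b,\ y\le d\}$. This takes time $\sigma\,2^{O(\sqrt{\log W})}$, provided that*
$$\sigma=X+Y+\textstyle\sum|w_1|+\sum|w_2|+\mathrm{size}(G)+\mathrm{size}(H)=O(W).$$

**Proof.** We first pass to unit weights in distinct rows and columns. Replace each cell by a sequence of $|w_2|$ units of type 2 followed by $|w_1|$ units of type 1, with the appropriate signs. Subdivide every column so that each of its units has its own subcolumn. Order these from left to right by cell, highest first, and then by sequence. Subdivide every row likewise, ordering from top to bottom by cell, leftmost first, and then by sequence. Extend $G$ by rounding $a,b$ down to old lines, and $H$ by rounding $c,d$ up.

An old solution gives a new one of equal cost. Conversely, given a new solution $A',B'$, let $A$ be the NW-closure of the old cells with a type 1 unit in $A'$. Let $B$ be the SE-closure of those with a type 2 unit in $B'$. If $A$ met $B$, a unit of $B'$ would be northwest of a unit of $A'$, which is impossible.

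A cell of $A$ with a type 1 unit outside $A'$ has no other cell of $A$ to its southeast. Delete it if its weight $w_1$ is positive, and keep it otherwise. Treat $B$ similarly. The resulting old solution costs no more.

Now form a board whose cell weights are $-w_1$ under $\kappa_1$ and $w_2$ under $\kappa_2$. For each cost function, give cost 1 to the horizontal edges of a column, and to the vertical edges of a row, whenever their cost is constant.

The border of $A$ is a path from $(0,a)$ to $(c,Y)$. Its $\kappa_1$ cost is $w_1(A)$ plus a term in $a$ and a term in $c$. The border of $B$ runs from $(b,0)$ to $(X,d)$, and has $\kappa_2$ cost $w_2(B)$ plus a term in $b$ and a term in $d$. Subtract these terms from $G$ and $H$.

The two paths are the routes of a walk exactly when $A\cap B=\emptyset$. Indeed, in a column crossed by both tokens, token 2 crosses first, so token 1 crosses at no smaller height. Conversely, for disjoint sets, process the columns from left to right. In each, raise token 1, raise token 2, advance token 2, and advance token 1, omitting moves not on their routes.

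Take as input
$$F(p,q)=\min_{a,b}\big(G(a,b)+\delta_1((0,a),p)+\delta_2((b,0),q)\big).$$
It is regular. It is a ladder matrix because the entry lists $a$ in decreasing order, which makes $G$ inverse Monge. Proposition 2.1 computes it.

We claim that $F^*((c,Y),(X,d))$ is the least value of $G(a,b)$ plus the cost of a walk from $((0,a),(b,0))$ to that pair. It is at most this value, since $F((0,a),(b,0))\le G(a,b)$. For the converse, take an optimal walk from $(p,q)$ and minimizers $a,b$ for $F(p,q)$. Prepend the moves from $(0,y_p)$ to $p$. Apply Proposition 4.2 to start token 2 at $(b,0)$, and then its transpose to start token 1 at $(0,a)$. The $\delta$ terms cover the added cost.

Finally compute the output by Proposition 4.4, add $H$, and find a least entry. □

**Theorem 5.2** *Suppose that the pixel gains are integers, given by a list of the nonzero pixels, with total absolute value $W\ge2$. A convex region of maximum gain can be computed in time $W\,2^{O(\sqrt{\log W})}$, as a union of $O(W)$ rectangles.*

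**Proof.** Merge each run of zero rows or zero columns into one, and surround the grid by a border of zero pixels. Merging adjacent lines, duplicating a line, and deleting a border line all preserve convexity. So the optimum is unchanged, and is attained off the border. Number the columns $0,\dots,N+1$ and the rows $1,\dots,Y$, where $N,Y=O(W)$. Put $S_x(y)=-\sum_{y'\le y}\mathrm{gain}(x,y')$.

A *subproblem* consists of a range $[s,t]$ of columns and two matrices $L,L'$. A solution consists of indices $s\le b<c<t$, and rows $h_x,l_x$ for $s-1\le x\le t+1$, such that

- (P1) $h_{s-1}\le\dots\le h_c$ and $h_{c+1}\ge\dots\ge h_{t+1}$;
- (P2) $l_{s-1}\ge\dots\ge l_b$ and $l_{b+1}\le\dots\le l_{t+1}$;
- (P3) $h_x\ge l_{x+1}$ for $b\le x\le c$.

Its cost is
$$L(h_{s-1},l_{s-1})+\sum_{x=s}^t\big(S_x(h_x)-S_x(l_x-1)\big)+L'(h_{t+1},l_{t+1}).$$

Initially the range is $[0,N+1]$, and $L(h,l)=L'(h,l)$ is 0 if $l\le h+1$ and $\infty$ otherwise. A solution of finite cost describes the region $\{(x,y):l_x\le y\le h_x\}$, and its cost is minus the gain. The columns of this region are nested up to $b$, nonempty from $b+1$ to $c$, and nested after $c$. Adjacent nonempty columns overlap by (P1)–(P3). Rows are intervals by (P1) and (P2). So the region is convex.

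Conversely, let a convex region off the border have a lowest pixel in column $b+1$ and a highest pixel in column $c\ge b+1$. Let $h_x,l_x$ be its top and bottom rows. Left of the region, keep $h_x$ at its first value and put $l_x=h_x+1$. Right of it, keep $l_x$ at its last value and put $h_x=l_x-1$. This is a solution. The other nonempty regions are handled by running the algorithm on the mirrored grid.

*Compressing a subproblem.* Let $\omega(y)$ be the total absolute gain in columns $s,\dots,t$ and rows at most $y$. Replace $L(h,l)$ by
$$\min_{h',l'}\big(L(h',l')+|\omega(h)-\omega(h')|+|\omega(l-1)-\omega(l'-1)|\big),$$
and do the same for $L'$. No cost rises.

Nor does the optimum fall. Given a solution and minimizers $h',l'$, set $h_{s-1}=h'$ and $l_{s-1}=l'$. Raise $h_x$ to $\max(h_x,h')$ for $x\le c$, and lower $l_x$ to $\min(l_x,l')$ for $x\le b$. Conditions (P1)–(P3) survive, and the two $\omega$ terms cover the change in the sum. For $L'$, do the same with $x>c$ and $x>b$ respectively.

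For the initial subproblem the new matrices are $\max(0,\omega(l-1)-\omega(h))$, which is finite and Monge. In later subproblems they will be finite and Monge already, and compression consists of products with Monge kernels. Their densities are thus nonpositive. The densities sum to at least $-2\omega(Y)$, since entries in one row differ by at most $\omega(Y)$.

Now merge each run of rows that are zero in columns $s,\dots,t$. The cost does not distinguish the rows of a run, and monotone maps preserve (P1)–(P3). The whole subproblem then has size $O(t-s+\omega(Y))$.

*Dividing a subproblem.* If $t-s<2$ there is no solution. Otherwise put $z=\lfloor(s+t)/2\rfloor$. There are three cases.

If $b\ge z$, we recurse on $[z,t]$. In columns before $z$, the sequences $h$ and $l$ are monotone and independent. So we absorb these columns into $L$ by two products with lattice distance matrices, using Propositions 2.1 and 2.3. The new $L$ is finite and Monge.

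If $c<z$, we recurse on $[s,z]$, absorbing the later columns into $L'$ in the same way.

If $b<z\le c$, write $a=h_{s-1}$ and $d=l_{t+1}$, and put
$$G(a,b)=\min_{l_{s-1}\ge\dots\ge l_b}\Big(L(a,l_{s-1})-\sum_{x=s}^bS_x(l_x-1)\Big),$$
$$H(c,d)=\sum_{x=s}^cS_x(Y)+\min_{h_{c+1}\ge\dots\ge h_{t+1}}\Big(\sum_{x=c+1}^tS_x(h_x)+L'(h_{t+1},d)\Big).$$
Each needs one product with a lattice distance matrix. For $G$ the paths run from the left side at height $l$ to the bottom at position $b$. These distances are Monge in $(l,b)$, so $G$ is Monge.

Encode the remaining variables by sets of cells with $s<x\le t$ and $2\le y\le Y$:
$$A=\{(x+1,y):x\le c,\ y>h_x\},\qquad B=\{(x,y):x>b,\ y\le l_x\}.$$
Put $w_1(x+1,y)=\mathrm{gain}(x,y)$ and $w_2(x,y)=\mathrm{gain}(x,y-1)$. The cost becomes $G(a,b)+w_1(A)+w_2(B)+H(c,d)$. The remaining parts of (P1) and (P2) say that $A$ and $B$ are closed and lie in their rectangles. Condition (P3) says that they are disjoint. After shifting indices, Proposition 5.1 solves this case.

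*Time.* There are $O(\log W)$ levels, and on each level a column belongs to at most two ranges. The compressed sizes on a level therefore sum to $O(W)$. Charging the compression of a child to its parent gives the stated bound.

To recover a region, retain all matrices. Every entry was defined as a minimum over one index at a time, or over two alternatives. We find the minimizers by scanning, and recover lattice paths through the halving in Proposition 2.3. Each recursive call is traced at most once, and the conversions of solutions in the proofs above are explicit. So recovery fits within the same bound. □

This is result (1). For result (2), multiply all gains by $\beta$. They become integers, and each record contributes at most $\beta$ to $W$. Sorting the records produces the list of nonzero pixels. Result (3) is the following.

**Proposition 5.3** *Let $P$ be a set of points with distinct $x$ coordinates, distinct $y$ coordinates, and nonzero integer weights of total absolute value $W\ge2$. A maximum weight rectilinear convex hull can be found in time $W\,2^{O(\sqrt{\log W})}$.*

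**Proof.** Place the point of ranks $(i,j)$ at pixel $(2i,2j)$. By Theorem 5.2, it suffices to show that hulls and convex regions cut out the same subsets of $P$.

A pixel outside a convex region $R$ is the corner of a closed quadrant missing $R$. Hence the hull of $P\cap R$ contains no other point of $P$.

Conversely let $S\subseteq P$ be nonempty. After reflection, its lowest point is not to the right of its highest. For each column $x$ in the span of $S$, consider the points of $S$ weakly to its left and those weakly to its right. Let $h_x$ be the smaller of their two maximum heights, and $l_x$ the larger of their two minimum heights. A pixel lies in the hull exactly when $l_x\le y\le h_x$.

The sequence $h$ rises and then falls, and $l$ falls and then rises. The interval of an odd column lies in those of both neighbors. So these pixels form a convex region, except that some columns may be empty.

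Empty columns occur only between the lowest and highest points, where $h$ and $l$ are nondecreasing. A maximal run of them lies between even columns $x_0<x_1$ with $h_{x_0}<l_{x_1}$. Add the pixels of row $h_{x_0}+1$ from column $x_0$ to column $x_1-1$, and those of column $x_1-1$ from that row up to row $l_{x_1}$. This connects the two sides and preserves the monotonicity of both borders. Every added pixel has an odd coordinate, so no point of $P$ is added. □
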